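# Schrödinger–Bass Barycenters: Uniqueness, Stability and Gaussian Closure

Claude

*Autonomous unpublished manuscript*

## Abstract

Barycenters built on the Schrödinger–Bass Bridge (SBB) average probability measures while accounting for both drift and diffusion. Nguyen, Nguyen, Ishwar and Aeron introduced encoder, decoder, symmetric and Markovian versions, proved that they exist, and found a Gaussian decoder barycenter for Gaussian inputs. They left open uniqueness and Gaussian closure for the encoder. We settle both questions. Our first result is that the SBB cost is strongly convex in its terminal marginal with respect to $W_1$. Hence the encoder, symmetric and Markovian barycenters are unique and quantitatively stable for all inputs with finite second moments, and the encoder barycenter is locally Lipschitz from $W_2$ to $W_1$. Our second result is that the decoder barycenter is unique whenever one input is not carried by countably many Lipschitz hypersurfaces. Without this condition, uniqueness can fail for every choice of parameters, even on the real line. Finally, the encoder, symmetric and Markovian barycenters of Gaussians are always Gaussian. The decoder barycenter is unique and Gaussian for all, possibly degenerate, Gaussian inputs on $\mathbb R^d$ if and only if $\beta T(d-1)\le 1$, where $\beta$ is the volatility penalty and $T$ is the time horizon.

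## 1 INTRODUCTION

A barycenter summarizes several probability measures by one, and is often interpreted as a latent source or an intermediate population. This interpretation requires the barycenter to be determined by the data and to change little when the data are perturbed. For Wasserstein barycenters, both properties need regularity of the inputs. Nguyen et al. (2026) recently proposed four barycenter models based on the SBB cost. Their Theorem 4.1 gives existence of minimizers and leaves uniqueness open. Their Corollary 6.3 gives one Gaussian minimizer for the decoder model with Gaussian inputs. They ask whether the encoder model also preserves Gaussianity, and report an experiment suggesting that it may not. We strengthen both results, and find that the direction of the bridge decides whether the problem is well posed.

**Main Contributions.**

- We prove strong convexity of SBB in its terminal marginal, with an explicit modulus that does not depend on the initial marginal (Theorem 4.2).
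- We deduce uniqueness, quadratic growth and stability for the encoder, symmetric and Markovian barycenters, assuming only finite second moments (Theorem 4.1). Empirical measures are therefore covered.
- We prove uniqueness of the decoder barycenter under a weak condition on a single input, and show that the condition cannot be dropped in any dimension (Theorems 5.1 and 5.2).
- We identify the equality case in the Gaussian projection inequality. This gives Gaussian closure, a matrix equation for the encoder covariance, and the exact threshold at which non-Gaussian decoder barycenters appear (Theorems 6.1 and 6.2).

## 2 RELATED WORK

**Wasserstein and entropic barycenters.** Agueh and Carlier (2011) prove uniqueness of the Wasserstein barycenter when one input vanishes on small sets. Carlier, Delalande and Mérigot (2022) obtain Hölder stability under regularity assumptions, and show that such assumptions are needed when $d\ge2$. Adding an entropy penalty on the barycenter restores uniqueness and stability (Carlier, Eichinger and Kroshnin, 2021; Chizat, 2023). The SBB objectives contain no such penalty and are finite at Dirac masses. Gaussian closure for entropic barycenters is studied by del Barrio and Loubes (2020).

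**Weak transport and deconvolution.** Barycenters for the barycentric weak cost are often non-unique (Cazelles et al., 2021; Krannich, 2026). The Schrödinger analogue of the decoder problem with one input is maximum-likelihood deconvolution (Rigollet and Weed, 2018). For finite samples its solution is unique on the line (Lindsay and Roeder, 1993). In higher dimension it can be non-unique (Soloff et al., 2025), but is unique for almost every sample (Wang, 2026).

**Schrödinger–Bass Bridge.** Henry-Labordère et al. (2026) and Hasenbichler et al. (2026) develop the duality theory of a single bridge. The latter also give a static formulation, prove uniqueness of the bridge, and compute it between Gaussians. Their static formulation is our starting point. The closest work to ours is Nguyen et al. (2026), described above.

## 3 THE SCHRÖDINGER–BASS COST

For $\beta,\varepsilon,T>0$ and $\mu,\nu\in\mathcal P_2(\mathbb R^d)$, the cost is
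$$
\mathsf{SBB}(\mu,\nu)=\inf\ \mathbb E\int_0^T\Big[\tfrac12|\alpha_t|^2+\tfrac\beta2\|\sigma_t-\sqrt\varepsilon I\|_F^2\Big]dt,
$$
where the infimum is over $dX_t=\alpha_tdt+\sigma_tdW_t$ with $X_0\sim\mu$ and $X_T\sim\nu$. Passing to $X_{Ts}/\sqrt{\varepsilon T}$ divides the cost by $\varepsilon$ and changes $(\beta,\varepsilon,T)$ into $(\beta T,1,1)$. We work in these units throughout, and set
$$
b=\beta T,\qquad \theta=\frac b{1+b},\qquad \Theta=\frac{5(1+b)d}{b^2}.
$$
Write $\gamma_x=\mathcal N(x,I)$, $\gamma=\gamma_0$, and $H$ for relative entropy. A law $\eta$ has mean $\bar\eta$, centered translate $\eta^\circ$, and second moment $M_2(\eta)$.

Hasenbichler et al. (2026, Theorem 3.1) prove the following formula, including attainment. We write it as in Nguyen et al. (2026, Appendix B.2):
$$
\mathsf{SBB}(\mu,\nu)=\min_{(\eta_x):\,\int\eta_x\mu(dx)=\nu}\int\mathcal C(x,\eta_x)\,\mu(dx),\qquad
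\mathcal C(x,\eta)=\inf_{\kappa:\,\bar\kappa=\bar\eta}\Big\{H(\kappa|\gamma_x)+\tfrac b2W_2^2(\kappa,\eta)\Big\}. \tag{1}
$$
Our analysis uses the Moreau envelope of Gaussian relative entropy,
$$
R(\eta)=\min_{\kappa\in\mathcal P_2(\mathbb R^d)}\Big\{H(\kappa|\gamma)+\tfrac b2W_2^2(\kappa,\eta)\Big\}. \tag{2}
$$
In terms of $R$, the pointwise cost is
$$
\mathcal C(x,\eta)=\tfrac12|x-\bar\eta|^2+R(\eta^\circ)
=\tfrac12|x|^2-x\cdot\bar\eta+\frac{|\bar\eta|^2}{2(1+b)}+R(\eta). \tag{3}
$$
Appendix A proves (3) and the other basic properties we need.

## 4 WELL-POSEDNESS OF THE BARYCENTER MODELS

Let $\mu_1,\dots,\mu_N\in\mathcal P_2(\mathbb R^d)$, and let $a_i,c_i\ge0$ satisfy $\sum_i(a_i+c_i)=1$. A barycenter is a minimizer over $\mathcal P_2(\mathbb R^d)$ of
$$
\mathcal B(\rho)=\sum_ia_i\,\mathsf{SBB}(\mu_i,\rho)+\sum_ic_i\,\mathsf{SBB}(\rho,\mu_i).
$$
Put $a=\sum_ia_i$. For positive weights $\lambda_i$ with sum one, the four models are:

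- **Encoder:** $a_i=\lambda_i$ and $c_i=0$.
- **Decoder:** $a_i=0$ and $c_i=\lambda_i$.
- **Symmetric:** $a_i=c_i=\lambda_i/2$.
- **Markovian:** $N=2$, $a_1=\lambda_1$, $c_2=\lambda_2$ and $a_2=c_1=0$.

Only the decoder has $a=0$. Define
$$
\mathsf D(\nu_0,\nu_1)=\frac{W_1^2(\nu_0,\nu_1)}{2\big(M_2(\nu_0)+M_2(\nu_1)+\Theta\big)}.
$$

**Theorem 4.1 (Uniqueness and stability).** *Suppose $a>0$.*

*(i) There is exactly one barycenter $\rho^\star$. For all $\rho\in\mathcal P_2(\mathbb R^d)$,*
$$
\mathcal B(\rho)-\mathcal B(\rho^\star)\ge a\,\mathsf D(\rho,\rho^\star).
$$

*(ii) Let $\tilde\rho^\star$ be the barycenter of inputs $\tilde\mu_i$ with the same weights, and suppose $M_2(\mu_i),M_2(\tilde\mu_i)\le M$ for all $i$. There is a constant $K_b$, depending only on $b$, such that*
$$
W_1^2(\rho^\star,\tilde\rho^\star)\le\frac{K_b(d+M)}{a}\Big[\sum_ia_iW_2^2(\mu_i,\tilde\mu_i)+\sqrt{d+M}\,\sum_ic_iW_2(\mu_i,\tilde\mu_i)\Big].
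$$

For the encoder, (ii) is the Lipschitz bound
$$
\boxed{\,W_1(\rho^\star,\tilde\rho^\star)\le\sqrt{K_b(d+M)}\,\Big(\sum_i\lambda_iW_2^2(\mu_i,\tilde\mu_i)\Big)^{1/2}.}
$$
Translating all inputs shows that the exponent one is optimal. The symmetric and Markovian barycenters are $\frac12$-Hölder stable, and the Markovian barycenter is Lipschitz in $\mu_1$.

The proof is in Appendix B.2. It rests on the following inequality, proved in Appendix B.1.

**Theorem 4.2 (Strong convexity).** *For all $\mu,\nu_0,\nu_1\in\mathcal P_2(\mathbb R^d)$ and $t\in[0,1]$,*
$$
\mathsf{SBB}\big(\mu,(1-t)\nu_0+t\nu_1\big)\le(1-t)\,\mathsf{SBB}(\mu,\nu_0)+t\,\mathsf{SBB}(\mu,\nu_1)-t(1-t)\,\mathsf D(\nu_0,\nu_1).
$$

**Remark.** Here $W_1$ cannot be replaced by any multiple of $W_p$ with $p>1$. Take $d=1$, $\mu=\delta_0$, and laws on $\{\pm1\}$. The cost is a finite convex function of the mean, so it has a second-order expansion at some $m$. The midpoint gap between the means $m\pm s$ is then $O(s^2)$, while $W_p^2$ is of order $s^{2/p}$.

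## 5 THE DECODER BARYCENTER

Call a probability measure *thin* if it is concentrated on a countable union of Lipschitz hypersurfaces. For $d=1$ this means that it is purely atomic. A measure with a nonzero absolutely continuous part is never thin.

**Theorem 5.1 (Decoder uniqueness).** *If $\nu\in\mathcal P_2(\mathbb R^d)$ is not thin, then $\rho\mapsto\mathsf{SBB}(\rho,\nu)$ is strictly convex. Hence the decoder barycenter is unique if at least one input is not thin.*

**Theorem 5.2 (Decoder non-uniqueness).** *For every $b>0$ and $d\ge1$, there are positive weights and finitely many inputs, each supported on at most two points, with infinitely many decoder barycenters. For $d\ge2$, each input can instead be chosen to have Gaussian densities on at most two parallel hyperplanes.*

Thus the decoder can be non-unique on the line, where the Wasserstein barycenter is always unique. The proofs are in Appendices B.3 and B.4.

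## 6 THE GAUSSIAN CASE

Let $\mu^G$ be the Gaussian with the mean and covariance of $\mu$. Nguyen et al. (2026, Theorem 6.2) state the inequality below for Gaussian $\nu$, and their argument extends to general $\nu$. We use a dual argument, which also gives the equality case.

**Theorem 6.1 (Gaussian projection and its equality case).** *Let $\mu,\nu\in\mathcal P_2(\mathbb R^d)$ be centered, with covariances $S,\Sigma\succeq0$. Then*
$$
\mathsf{SBB}(\mu^G,\nu^G)\le\mathsf{SBB}(\mu,\nu).
$$
*There are symmetric matrices $0\preceq A\prec(1+b)I$ and $C\succeq0$, depending only on $S,\Sigma,b$, such that equality holds if and only if $\nu=(A_\#\mu)*\mathcal N(0,C)$.*

For a matrix $P\succ0$, set
$$
A_P=(1+b)(I+bP)^{-1},\qquad C_P=(1+b)\big(P(P+bI)\big)^{-1}.
$$

**Theorem 6.2 (Barycenters of Gaussians).** *Let $\mu_i=\mathcal N(m_i,\Sigma_i)$ with $\Sigma_i\succeq0$.*

*(i) If $a>0$, the barycenter is Gaussian with mean $\sum_i(a_i+c_i)m_i$. For the encoder, the system*
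$$
\boxed{\,S=A_{P_i}\Sigma_iA_{P_i}+C_{P_i}\quad(1\le i\le N),\qquad\sum_i\lambda_iP_i=I,\qquad P_i\succ0\,} \tag{4}
$$
*has a solution, and in every solution $S$ is the covariance of the barycenter.*

*(ii) If some $\Sigma_i\succ0$, or if $b(d-1)\le1$, the decoder barycenter is unique and Gaussian.*

*(iii) If $b(d-1)>1$, one can choose $d$ equally weighted Gaussian inputs that have infinitely many non-Gaussian decoder barycenters.*

Both theorems are proved in Appendix B.5.

**Remark.** By (i), the non-Gaussian shape in the encoder experiment of Nguyen et al. (2026) is not a feature of the exact barycenter of the Gaussian inputs.

## 7 CONCLUSION

One bridge ending at the barycenter suffices to make the SBB barycenter problem well posed and to force Gaussian closure. When all bridges start at the barycenter, a condition on the inputs is needed, and for Gaussian inputs the threshold is $\beta T(d-1)=1$. We have not determined whether the exponent $\frac12$ for the symmetric and Markovian models is optimal, or whether the decoder barycenter is unique for almost all finitely supported inputs.

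## REFERENCES

- M. Agueh and G. Carlier (2011). Barycenters in the Wasserstein space. *SIAM J. Math. Anal.* 43.
- G. Carlier, A. Delalande and Q. Mérigot (2022). Quantitative stability of barycenters in the Wasserstein space. arXiv:2209.10217.
- G. Carlier, A. Delalande and Q. Mérigot (2024). Quantitative stability of the pushforward operation by an optimal transport map. *Found. Comput. Math.*
- G. Carlier, K. Eichinger and A. Kroshnin (2021). Entropic-Wasserstein barycenters: PDE characterization, regularity and CLT. *SIAM J. Math. Anal.* 53.
- E. Cazelles, F. Tobar and J. Fontbona (2021). A novel notion of barycenter for probability distributions based on optimal weak mass transport. arXiv:2102.13380.
- L. Chizat (2023). Doubly regularized entropic Wasserstein barycenters. arXiv:2303.11844.
- E. del Barrio and J.-M. Loubes (2020). The statistical effect of entropic regularization in optimal transportation. arXiv:2006.05199.
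- M. Hasenbichler, G. Pammer and S. Thonhauser (2026). A weak transport approach to the Schrödinger–Bass bridge. arXiv:2604.02312.
- P. Henry-Labordère, G. Loeper, O. Mazhar, H. Pham and N. Touzi (2026). Bridging Schrödinger and Bass: a semimartingale optimal transport problem with diffusion control. arXiv:2603.27712.
- F. Krannich (2026). Centroids for weak optimal transport with barycentric cost. arXiv:2609.17784.
- B. Lindsay and K. Roeder (1993). Uniqueness of estimation and identifiability in mixture models. *Canad. J. Statist.* 21.
- K. Marton (1996). A measure concentration inequality for contracting Markov chains. *Geom. Funct. Anal.* 6.
- N.-H. Nguyen, T. Nguyen, P. Ishwar and S. Aeron (2026). Schrödinger-Bass bridge barycenter models for measure-valued data. arXiv:2610.29227.
- M. Nutz (2021). *Introduction to Entropic Optimal Transport.* Lecture notes, Columbia University.
- P. Rigollet and J. Weed (2018). Entropic optimal transport is maximum-likelihood deconvolution. *C. R. Math.* 356.
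- J. Soloff, A. Guntuboyina and B. Sen (2025). Multivariate, heteroscedastic empirical Bayes via nonparametric maximum likelihood. *J. R. Stat. Soc. B* 87.
- H. Wang (2026). Almost-sure uniqueness of the Gaussian location NPMLE. arXiv:2609.23903.
- L. Zajíček (1978). On the points of multiplicity of monotone operators. *Comment. Math. Univ. Carolin.* 19.

## A BASIC PROPERTIES OF THE COST

**Lemma A.1 (The envelope).**

*(i) $R$ is convex, and $\sqrt R$ is $\sqrt{b/2}$-Lipschitz for $W_2$. The minimizer in (2) and its optimal coupling with $\eta$ are unique and depend measurably on $\eta$.*

*(ii) Identity (3) holds, and for every $v\in\mathbb R^d$,*
$$
\min_\kappa\Big\{H(\kappa|\gamma_v)+\tfrac b2W_2^2(\kappa,\eta)\Big\}=R(\eta)-\theta v\cdot\bar\eta+\tfrac\theta2|v|^2. \tag{A.1}
$$

*(iii) Let $\eta^1,\eta^2$ be the marginals of $\eta$ on a subspace and its orthogonal complement. Then $R(\eta)\ge R(\eta^1)+R(\eta^2)$, with equality for product measures.*

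*Proof.* (i) Entropy is strictly convex with weakly compact sublevel sets, and $W_2^2$ is jointly convex and weakly lower semicontinuous. This gives convexity and a unique minimizer. For fixed $\kappa$, the square root of the objective is $\sqrt{b/2}$-Lipschitz in $\eta$, and so is its infimum. The minimizer has a density, so the coupling is unique by Brenier's theorem. If $\eta_n\to\eta$ in $W_2$, the couplings are tight and every limit is optimal. They are therefore weakly continuous in $\eta$.

(ii) Use
$$
H(\kappa|\gamma_v)=H(\kappa^\circ|\gamma)+\tfrac12|\bar\kappa-v|^2,\qquad W_2^2(\kappa,\eta)=W_2^2(\kappa^\circ,\eta^\circ)+|\bar\kappa-\bar\eta|^2.
$$
Imposing $\bar\kappa=\bar\eta$ gives the first identity in (3). Minimizing over $\bar\kappa$ shows that the left side of (A.1) is $R(\eta^\circ)+\frac\theta2|\bar\eta-v|^2$. The case $v=0$ gives $R(\eta)=R(\eta^\circ)+\frac\theta2|\bar\eta|^2$, and both remaining identities follow.

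(iii) Both terms in (2) are superadditive over marginals and additive on products. ∎

**Lemma A.2 (The SBB cost).**

*(i) Let $X\sim\mu$, and let $\eta$ be a random probability measure with $\mathbb E\eta=\nu$, not necessarily a function of $X$. Then $\mathsf{SBB}(\mu,\nu)\le\mathbb E\,\mathcal C(X,\eta)$.*

*(ii) $\mathsf{SBB}$ is jointly convex, and $\sqrt{\mathsf{SBB}(\mu,\cdot)}$ is $\sqrt{\max(1,b)/2}$-Lipschitz for $W_2$.*

*(iii) $\mathsf{SBB}(\mu,\nu)=\frac12|\bar\mu-\bar\nu|^2+\mathsf{SBB}(\mu^\circ,\nu^\circ)$. Moreover $\mathsf{SBB}(\mu,\nu)\ge\mathsf{SBB}(\mu^1,\nu^1)+\mathsf{SBB}(\mu^2,\nu^2)$, with equality if $\mu$ and $\nu$ are products.*

*(iv) Barycenters exist. If $M_2(\mu_i)\le M$ for all $i$, their second moments are at most $K_b(d+M)$.*

*Proof.* (i) Averages of independent copies of $\eta$ converge almost surely to $\mathbb E\eta$ in $W_2$. Since $\mathcal C(x,\cdot)$ is convex and continuous, Jensen's inequality holds for it. Apply this conditionally on $X$ and use (1).

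(ii) Convexity follows from (i) by mixing optimal pairs $(X,\eta_X)$. By the first identity in (3) and the splitting of $W_2^2$ above, $\sqrt{\mathcal C(x,\cdot)}$ has the stated Lipschitz constant. Composing an optimal kernel for $(\mu,\nu)$ with an optimal plan from $\nu$ to $\nu'$ gives a kernel $\eta'_x$ with $\int W_2^2(\eta_x,\eta_x')\,d\mu\le W_2^2(\nu,\nu')$. Now use Minkowski's inequality.

(iii) The first claim follows from (3). The second follows from (i) and Lemma A.1(iii), using product kernels for equality.

(iv) Existence is due to Nguyen et al. (2026), and we recall a short argument. Their Appendix B.1 gives
$$
\frac{W_2^2(\mu,\nu)-4d}{4+8/b}\le\mathsf{SBB}(\mu,\nu)\le\frac{W_2^2(\mu,\nu)+bd}{2}. \tag{A.2}
$$
Hence $\mathcal B(\rho)\le\mathcal B(\delta_0)$ implies $M_2(\rho)\le K_b(d+M)$. By their Proposition 6.1, $\mathsf{SBB}(\mu,\nu)$ is the infimum of
$$
H\big(\mathrm{Law}(X,Y)\,\big|\,\mu(dx)\gamma_x(dy)\big)+\tfrac b2\mathbb E|Y-Z|^2
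$$
over triples with $X\sim\mu$, $Z\sim\nu$ and $\mathbb E[Y-Z|X]=0$. Along a minimizing sequence for $\mathcal B$, nearly optimal triples have bounded second moments. Their weak limits satisfy the constraint by uniform integrability, and both terms are lower semicontinuous. ∎

**A dual identity.** Let $f:\mathbb R^d\to[-\infty,\infty)$ be either finite exactly on a nonempty finite set, or a quadratic form with Hessian $\prec\theta I$. Define
$$
\varphi_f(y)=\max_z\Big\{f(z)-\tfrac b2|y-z|^2\Big\},\qquad\Lambda(f)=\log\int e^{\varphi_f}d\gamma,\qquad\kappa_f=e^{\varphi_f-\Lambda(f)}\gamma.
$$
Let $\mathcal T_f(y)$ be the maximizer, which is unique for almost every $y$. Put
$$
\Delta_f(y,z)=\varphi_f(y)-f(z)+\tfrac b2|y-z|^2\ge0.
$$
Suppose $\eta$ is concentrated on $\{f>-\infty\}$. Let $\kappa$ be the minimizer in (2), and let $(Y,Z)$ couple $\kappa$ and $\eta$ optimally. Since $H(\kappa|\gamma)=H(\kappa|\kappa_f)+\int\varphi_f\,d\kappa-\Lambda(f)$,
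$$
R(\eta)=\int f\,d\eta-\Lambda(f)+H(\kappa|\kappa_f)+\mathbb E\,\Delta_f(Y,Z). \tag{A.3}
$$
Consequently
$$
R(\eta)\ge\int f\,d\eta-\Lambda(f),\quad\text{with equality if and only if }\eta=(\mathcal T_f)_\#\kappa_f. \tag{A.4}
$$
For the "if" direction, use $\kappa_f$ and $\mathcal T_f$ as a competitor in (2).

## B PROOFS OF THE MAIN RESULTS

### B.1 Proof of Theorem 4.2

For a Lipschitz function $g$, set
$$
L_g(\eta,\eta')=\int g\,d(\eta'-\eta)-\tfrac12\int g^2\,d(\eta+\eta')-\tfrac\Theta2\,\mathrm{Lip}(g)^2.
$$
This is affine in $(\eta,\eta')$. Taking multiples of a Kantorovich–Rubinstein potential that vanishes at the origin gives
$$
\sup_gL_g(\eta,\eta')\ge\mathsf D(\eta,\eta'). \tag{B.1}
$$
We show that the two remainders in (A.3) dominate $L_g$. Part 2 is in the spirit of the averaged estimates for convex potentials in Carlier, Delalande and Mérigot (2024). The entropy estimate in Part 3 is of the type introduced by Marton (1996).

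**Part 1: an optimal potential.** Let $\eta$ have finite support $\{z_j\}$, and consider potentials $f$ that are finite exactly there. The function $f\mapsto\int f\,d\eta-\Lambda(f)$ is continuous and invariant under adding constants. Since $\Lambda(f)\ge\max_jf(z_j)-\text{const}$, it has a maximizer $f$, which we normalize by $\Lambda(f)=0$. Differentiating in $f(z_j)$ gives $(\mathcal T_f)_\#\kappa_f=\eta$. Thus $R(\eta)=\int f\,d\eta$.

Write $\mathcal T=\mathcal T_f$, and let $p$ be the density of $\kappa_f$. The function $\Phi(y)=\varphi_f(y)/b+|y|^2/2$ is convex and piecewise affine, with $\nabla\Phi=\mathcal T$ almost everywhere. Also
$$
\log p(y)=b\Phi(y)-\tfrac{1+b}2|y|^2+\text{const}.
$$

**Part 2: averaged smoothness of $\Phi$.** Put $B_y(h)=\Phi(y+h)-\Phi(y)-h\cdot\mathcal T(y)$. This is convex and nonnegative in $h$, with $B_y(0)=0$. Jensen's inequality gives $\int p(y)\log\frac{p(y+h)}{p(y)}dy\le0$. Moreover $\int p\,\nabla\log p=\int\nabla p=0$, because $p$ is locally Lipschitz with Gaussian decay. Together these give
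$$
b\int B_y(h)\,p(y)\,dy\le\tfrac{1+b}2|h|^2\qquad(h\in\mathbb R^d). \tag{B.2}
$$

Fix $r>0$ and let $B_y^*=\max_{|h|\le r}B_y(h)$. If $B_y^*>0$, it is attained at some $re$ with $|e|=1$. The open convex set $\{B_y<B_y^*\}$ contains the open ball of radius $r$ and misses $re$. It is therefore contained in $\{h\cdot e<r\}$. Convexity along rays then gives $B_y(h)\ge B_y^*\,(h\cdot e)/r$ whenever $h\cdot e\ge r$. For $\xi\sim\gamma$,
$$
\mathbb E\,B_y(r\xi)\ge B_y^*\,\mathbb E[\xi_1\mathbf 1_{\xi_1\ge1}]=\frac{e^{-1/2}}{\sqrt{2\pi}}B_y^*\ge\frac{B_y^*}5.
$$
We may assume $\mathrm{Lip}(g)>0$, and we take $r=\mathrm{Lip}(g)/b$. Then (B.2) yields
$$
b\int B_y^*\,p(y)\,dy\le\tfrac\Theta2\,\mathrm{Lip}(g)^2. \tag{B.3}
$$
For every atom $z$ and every $h$, the definition of $\varphi_f$ gives $\Phi(y+h)\ge\Phi(y)+h\cdot z-\Delta_f(y,z)/b$. Choose $h$ of length $r$ in the direction of $z-\mathcal T(y)$. This gives
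$$
g(z)-g(\mathcal T(y))\le br\,|z-\mathcal T(y)|\le\Delta_f(y,z)+bB_y^*. \tag{B.4}
$$

**Part 3: the entropy remainder.** Let $\eta'$ be supported in $\{z_j\}$. Let $\kappa'$ be its minimizer in (2), with density $p'$, and let $(Y,Z)$ be the optimal coupling of $\kappa'$ and $\eta'$. With $w=\min(1,p/p')$,
$$
\int g\,d(\eta'-\eta)=\mathbb E\big[w(Y)\big(g(Z)-g(\mathcal T(Y))\big)\big]+\mathbb E\big[(1-w(Y))g(Z)\big]-\int(1-p'/p)_+\,g(\mathcal T)\,p\,dy.
$$
Since $w\le1$ and $wp'\le p$, (B.3) and (B.4) bound the first term by $\mathbb E\Delta_f(Y,Z)+\frac\Theta2\mathrm{Lip}(g)^2$. By Young's inequality, the other two terms sum to at most
$$
\frac12\int\frac{(p'-p)^2}{\max(p,p')}\,dy+\frac12\int g^2\,d(\eta+\eta').
$$
The first summand is at most $H(\kappa'|\kappa_f)$, because Taylor's formula gives $s\log s-s+1\ge\frac{(s-1)^2}{2\max(1,s)}$. By (A.3),
$$
R(\eta')-\int f\,d\eta'\ge L_g(\eta,\eta'). \tag{B.5}
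$$

**Part 4: conclusion.** Let $\eta_0,\eta_1$ have finite support, let $0<t<1$, and put $\eta_t=(1-t)\eta_0+t\eta_1$. Direct expansion gives
$$
(1-t)L_{-tg}(\eta_t,\eta_0)+tL_{(1-t)g}(\eta_t,\eta_1)=t(1-t)L_g(\eta_0,\eta_1).
$$
Applying (B.5) twice with $\eta=\eta_t$, we obtain
$$
(1-t)R(\eta_0)+tR(\eta_1)-R(\eta_t)\ge t(1-t)L_g(\eta_0,\eta_1).
$$
Both sides are $W_2$-continuous, so this holds on all of $\mathcal P_2(\mathbb R^d)$. By (3),
$$
\mathcal C(x,\eta_t)\le(1-t)\mathcal C(x,\eta_0)+t\,\mathcal C(x,\eta_1)-t(1-t)\Big[L_g(\eta_0,\eta_1)+\frac{|\bar\eta_0-\bar\eta_1|^2}{2(1+b)}\Big]. \tag{B.6}
$$
Apply this to optimal kernels for $(\mu,\nu_0)$ and $(\mu,\nu_1)$, and integrate against $\mu$. Since $L_g$ is affine, its integral is $L_g(\nu_0,\nu_1)$. Inequality (B.1) completes the proof. ∎

### B.2 Proof of Theorem 4.1

(i) A minimizer $\rho^\star$ exists by Lemma A.2(iv). Theorem 4.2 and convexity of the decoder terms give
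$$
\mathcal B(\rho^\star)\le\mathcal B\big((1-t)\rho^\star+t\rho\big)\le(1-t)\mathcal B(\rho^\star)+t\mathcal B(\rho)-t(1-t)\,a\,\mathsf D(\rho,\rho^\star).
$$
Rearranging, dividing by $t$ and letting $t\downarrow0$ proves the growth bound, and hence uniqueness.

(ii) Let $(X_i,\tilde X_i)$ be an optimal coupling of $\mu_i$ and $\tilde\mu_i$. Consider the convex set of families $\mathbf u=(\rho,\eta_1,\dots,\eta_N)$, where $\rho\in\mathcal P_2(\mathbb R^d)$ and $\eta_i$ is a kernel depending on $(X_i,\tilde X_i)$ with $\mathbb E\eta_i=\rho$. Define
$$
\mathcal E(\mathbf u)=\sum_ia_i\,\mathbb E\,\mathcal C(X_i,\eta_i)+\sum_ic_i\,\mathsf{SBB}(\rho,\mu_i),
$$
and define $\tilde{\mathcal E}$ in the same way from $\tilde X_i$ and $\tilde\mu_i$. By (1) and Lemma A.2(i), these functionals have minimizers $\mathbf u$ and $\tilde{\mathbf u}$ with first components $\rho^\star$ and $\tilde\rho^\star$.

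Let $Y_i,\tilde Y_i$ be the means of the corresponding kernels, and put
$$
s^2=\sum_ia_i\mathbb E|Y_i-\tilde Y_i|^2,\qquad\delta_1^2=\sum_ia_iW_2^2(\mu_i,\tilde\mu_i),\qquad\delta_2=\sum_ic_iW_2(\mu_i,\tilde\mu_i).
$$
Using (B.6) as in (i), each of $\mathcal E(\tilde{\mathbf u})-\mathcal E(\mathbf u)$ and $\tilde{\mathcal E}(\mathbf u)-\tilde{\mathcal E}(\tilde{\mathbf u})$ is at least $a\mathsf D(\rho^\star,\tilde\rho^\star)+\frac{s^2}{2(1+b)}$.

Now add these two differences. By (3), the encoder terms sum to
$$
\sum_ia_i\,\mathbb E\big[(X_i-\tilde X_i)\cdot(Y_i-\tilde Y_i)\big]\le\delta_1s.
$$
By Lemma A.2(ii), (iv) and (A.2), the decoder terms sum to at most $K_b\sqrt{d+M}\,\delta_2$. Therefore
$$
2a\,\mathsf D(\rho^\star,\tilde\rho^\star)\le\delta_1s-\frac{s^2}{1+b}+K_b\sqrt{d+M}\,\delta_2\le\frac{1+b}4\delta_1^2+K_b\sqrt{d+M}\,\delta_2.
$$
By Lemma A.2(iv), the denominator of $\mathsf D(\rho^\star,\tilde\rho^\star)$ is at most $K_b(d+M)$. The claim follows after enlarging $K_b$. ∎

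### B.3 Proof of Theorem 5.1

Suppose that $\rho=\frac12(\rho_0+\rho_1)$ satisfies
$$
\mathsf{SBB}(\rho,\nu)=\tfrac12\mathsf{SBB}(\rho_0,\nu)+\tfrac12\mathsf{SBB}(\rho_1,\nu).
$$
By convexity, it suffices to prove $\rho_0=\rho_1$.

Let $\omega=(J,X)$, where $J$ is uniform on $\{0,1\}$ and $X\sim\rho_j$ given $J=j$. Call its law $\mathbb P$. Let $\eta_{(j,\cdot)}$ be an optimal kernel for $(\rho_j,\nu)$, and put $m=\bar\eta_\omega$. By Lemma A.2(i), this kernel minimizes $\mathbb E\,\mathcal C(X,\eta_\omega)$ among all kernels in $\omega$ with average $\nu$.

**Part 1: linearization.** Set $V=((1+b)X-m)/b$, so that $\theta V=X-m/(1+b)$. Compare $\eta$ with $(1-t)\eta+t\eta'$, where $\eta'$ is any competitor. Using (3) and convexity of $R$, and letting $t\downarrow0$, we get
$$
\mathbb E\big[R(\eta_\omega)-\theta V\cdot\bar\eta_\omega\big]\le\mathbb E\big[R(\eta'_\omega)-\theta V\cdot\bar\eta'_\omega\big].
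$$
Given $\omega$, let $(Y,Z)$ have the optimal coupling in (A.1) for $v=V$ and $\eta=\eta_\omega$. Then $(\omega,Y,Z)$ minimizes the finite quantity
$$
\mathbb E\,H\big(\mathrm{Law}(Y|\omega)\,\big|\,\gamma_V\big)+\tfrac b2\mathbb E|Y-Z|^2 \tag{B.7}
$$
among all triples with $\omega\sim\mathbb P$ and $Z\sim\nu$. Also, $Z$ is independent of $J$, since both its conditional laws equal $\nu$.

**Part 2: structure of the triple.** The law $Q$ of $Y$ lies in $\mathcal P_2(\mathbb R^d)$, and $H(Q|\gamma)<\infty$ by convexity of entropy. With $Q$ fixed, the couplings $(\omega,Y)$ and $(Y,Z)$ can be varied separately and glued. Each therefore minimizes its own term in (B.7). By Brenier's theorem, $Z=\nabla\Phi(Y)$ for a proper lower semicontinuous convex function $\Phi$.

Up to a constant depending on $Q$, the first term of (B.7) is $H(\pi|\mathbb P\otimes Q)+\frac12\mathbb E|Y-V|^2$, where $\pi=\mathrm{Law}(\omega,Y)$. For a nonnegative cost $c\in L^1(\mathbb P\otimes Q)$, the entropic optimal coupling has density $e^{u(\omega)+u'(y)-c(\omega,y)}$ with finite measurable $u,u'$ (Nutz, 2021, Theorem 4.2). Hence, for some positive function $\chi$,
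$$
\mathrm{Law}(Y|\omega)(dy)=\alpha(V)\,e^{V\cdot y}\chi(y)\,Q(dy),
$$
where $\alpha(V)\in(0,\infty)$ is the normalizing constant. In particular, $m=\mathbb E[\nabla\Phi(Y)|\omega]$ is a measurable function of $V$ alone. So is $X=(bV+m)/(1+b)$. It remains to show that the laws $\zeta_j=\mathrm{Law}(V|J=j)$ coincide.

**Part 3: deconvolution.** The points where a monotone operator on $\mathbb R^d$ takes more than one value lie in a countable union of Lipschitz hypersurfaces (Zajíček, 1978). Let $\mathcal S$ be such a union for $\partial\Phi^*$. Since $Y\in\partial\Phi^*(Z)$, the variable $Y$ is a measurable function of $Z$ on $\{Z\notin\mathcal S\}$.

Let $E=\{y:\nabla\Phi(y)\text{ exists and is not in }\mathcal S\}$. Since $\nu$ is not thin, $Q(E)>0$. Since $J$ and $Z$ are independent, the laws of $Y$ given $J=0$ and $J=1$ agree on $E$. Their densities with respect to $Q$ are $\chi h_0$ and $\chi h_1$, where
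$$
h_j(y)=\int e^{v\cdot y}\alpha(v)\,\zeta_j(dv).
$$
Thus $h_0=h_1<\infty$ on a set of positive Lebesgue measure.

The convex set $\{h_0+h_1<\infty\}$ then has nonempty interior and a null boundary. Both functions are real analytic in that interior, so they agree there. Uniqueness of Laplace transforms gives $\alpha\zeta_0=\alpha\zeta_1$. Hence $\zeta_0=\zeta_1$ and $\rho_0=\rho_1$. ∎

### B.4 Proof of Theorem 5.2

We first treat $d=1$. We construct an even dual function with three pairs of maximizers, from inputs that impose only one linear condition on the masses of these pairs.

**Part 1: an optimality criterion.** For $\ell\ge0$ and $|m|\le\ell$, let $\eta_{\ell,m}$ be the law on $\{\pm\ell\}$ with mean $m$. Define
$$
U_\ell(x)=\max_{|m|\le\ell}\Big\{xm-\frac{m^2}{2(1+b)}-R(\eta_{\ell,m})+R(\delta_\ell)\Big\}.
$$
This function is even, convex and $\ell$-Lipschitz, and $U_0=0$. The maximizer is $U_\ell'(x)$, which is $(1+b)$-Lipschitz in $x$. By (1) and (3), for every $t\in\mathbb R$,
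$$
\mathsf{SBB}(\rho,\eta_{\ell,m})\ge\int\Big[\frac{x^2}2-U_\ell(x-t)\Big]\rho(dx)+R(\delta_\ell)-tm.
$$
Equality holds if $m=\int U_\ell'(x-t)\,\rho(dx)$, since the kernel with means $U_\ell'(x-t)$ is then admissible.

Given weights $\lambda_i$ and parameters $(\ell_i,t_i)$, put
$$
G(x)=\sum_i\lambda_iU_{\ell_i}(x-t_i)-\frac{x^2}2. \tag{B.8}
$$
Summing the lower bounds gives the following criterion. *If $\rho$ is concentrated on the global maximizers of $G$, and $m_i=\int U'_{\ell_i}(x-t_i)\,\rho(dx)$, then $\rho$ is a decoder barycenter of the laws $\eta_{\ell_i,m_i}$.*

**Part 2: widely separated atoms.** Let $h$ be the binary entropy, and let $p_\pm$ be the masses of $\eta_{\ell,m}$. Then
$$
R(\delta_\ell)-h(p_-)\le R(\eta_{\ell,m})\le R(\delta_\ell).
$$
The upper bound follows from convexity and symmetry. For the lower bound we may assume $p_\pm>0$. By (A.4), $R(\delta_\ell)=-\log\int e^{-b(y-\ell)^2/2}\gamma(dy)$. The potential $f(\pm\ell)=R(\delta_\ell)+\log p_\pm$ therefore has $\Lambda(f)\le0$, on bounding a maximum by a sum. Apply (A.4) to this $f$.

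For $r>0$, define
$$
V_r=\frac{U_{(1+b)r}}{1+b},\qquad q_r(x)=\max_{|v|\le r}\Big\{xv-\frac{v^2}2\Big\}=\frac{x^2-(|x|-r)_+^2}2,\qquad e_r=V_r-q_r.
$$
After substituting $m=(1+b)v$, the objective defining $V_r$ exceeds the one defining $q_r$ by an amount between $0$ and $h(\frac{r-v}{2r})\le1$. By strong concavity of the latter objective, their maximizers differ by at most $\sqrt2$. Also, $e_r$ is concave on $[-r,r]$, because $V_r'$ is $1$-Lipschitz. We obtain:

- (a) $0\le e_r\le1$.
- (b) For fixed $K$, $\sup_{x\ge r-K}e_r(x)\to0$ as $r\to\infty$.
- (c) $e_r$ is $(2/r)$-Lipschitz on $[-r/2,r/2]$.

**Part 3: a profile with three maximizers.** Write $U=U_1$. By (A.4) with $f(\pm1)=\pm p$, the convex conjugate of $m\mapsto R(\eta_{1,m})$ is
$$
F(p)=\log\int e^{|p+by|-b(1+y^2)/2}\gamma(dy)=\log\big(e^p\,\mathsf N(\varsigma+p/\varsigma)+e^{-p}\,\mathsf N(\varsigma-p/\varsigma)\big)+\text{const}.
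$$
Here $\varsigma=b/\sqrt{1+b}$, and $\mathsf N$ is the standard normal distribution function. Thus $F$ is smooth and convex, with $F'\to\pm1$ and $F''\to0$ at $\pm\infty$.

The optimality condition in the definition of $U$ reads $U'\big(p+F'(p)/(1+b)\big)=F'(p)$. It follows that $U$ is smooth, that $0\le U''<1+b$, and that $U'\to\pm1$ and $U''\to0$ at $\pm\infty$.

By Sard's theorem, $U''$ has a regular value $k_0\in(0,\max U'')$. Let $s_0$ be the smallest solution of $U''=k_0$. Then $U''<k_0$ on $(-\infty,s_0)$, and $U'''>0$ on some interval $[s_0,s_1]$.

Choose $\psi\in C_c^\infty((s_0,s_1))$ with a positive maximum $w^*$, attained at exactly three points $z_1,z_2,z_3$. Scale it down so that $\psi'''\le U'''$ on $[s_0,s_1]$. Let $Q$ be the second-order Taylor polynomial of $U$ at $s_0$. Define a positive measure $\sigma$ and a function $w$ by
$$
\sigma=(U'''-\psi''')\mathbf 1_{[s_0,s_1]}\,dt+(1+b)\delta_{s_1},\qquad w(s)=U(s)-Q(s)-\tfrac12\int(s-t)_+^2\,\sigma(dt).
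$$
Taylor's formula gives $w=\psi$ on $[s_0,s_1]$. To the left of this interval, $w''=U''-k_0<0$. To the right, $w''=U''-U''(s_1)-(1+b)<0$. Since $w$ and $w'$ vanish at both endpoints, $w<0$ outside the interval. The global maximizers of $w$ are therefore exactly $z_1,z_2,z_3$.

**Part 4: approximating the profile by functions (B.8).** Let $\sigma_n$ be finitely supported positive measures on $[s_0,s_1]$, with the same total mass $|\sigma|$ as $\sigma$, that converge weakly to $\sigma$. Let $\pi$ range over a small compact neighborhood of zero in the space of polynomials of degree at most two. Write
$$
Q(s)-\pi(s)=\text{const}+us+ks^2/2,\qquad\text{where }k\ge k_0/2.
$$
All estimates in this part are uniform in $\pi$. With $\alpha_n=2k-2(u+1)/n$, define the even function
$$
G_{n,\pi}(x)=\delta\Big[U(x-n)+U(x+n)+\alpha_nV_{n/2}(x)+\int V_{n+t}(x)\,\sigma_n(dt)\Big]+\big(1-\delta(k+|\sigma|)\big)V_{4n}(x)-\frac{x^2}2.
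$$
Fix $\delta>0$ small. For all large $n$, the coefficients of the functions $U_\ell$ in this expression are positive, with sum $\frac1{1+b}+O(\delta)<1$. Assigning the remaining weight to $U_0=0$ puts $G_{n,\pi}$ in the form (B.8).

Let $\hat G$ be obtained from $G_{n,\pi}$ by replacing each $V_r$ with $q_r$. For $s\ge-n/2$, up to an additive constant, $\hat G(n+s)/\delta$ equals
$$
U(s)-Q(s)+\pi(s)-\tfrac12\int(s-t)_+^2\sigma_n(dt)+\big[U(2n+s)-U(2n)-s\big]-\tfrac12\big(\delta^{-1}-k-|\sigma|\big)(s-3n)_+^2.
$$
This converges locally uniformly to $w+\pi$. It is also at most $K(1+|s|)-k_0s^2/4$, with $K$ independent of $n$. On $[0,n/2]$ we have
$$
\hat G(x)/\delta=U(x-n)+U(x+n)+(\alpha_n-k)x^2/2,
$$
which is nondecreasing for large $n$.

By (a), $G_{n,\pi}-\hat G$ is uniformly bounded. By (b) and (c), its oscillation on $[n-L,n+L]$ tends to zero for each fixed $L$. We can therefore choose constants, continuous in $\pi$, such that $w_{n,\pi}(s)=G_{n,\pi}(n+s)/\delta-\text{const}$ has two properties:

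- $w_{n,\pi}\to w+\pi$ locally uniformly.
- For some $L$ and all large $n$, $w_{n,\pi}(s)\le0$ whenever $s\ge-n$ and $|s|\ge L$.

**Part 5: equalizing the maxima.** Parametrize $\pi$ by $v_j=\pi(z_j)\in[-\tau,\tau]$, for $j=1,2,3$. Choose disjoint compact intervals $I_j$ centered at $z_j$, such that $|\pi-v_j|\le\tau/2$ on $I_j$ for all these $\pi$. By homogeneity, the intervals can be chosen independently of $\tau$. Then take $\tau$ so small that Part 4 applies and $w+\pi\le w^*-\tau$ on $[-L,L]\setminus\bigcup_jI_j$.

Fix $n$ large. Then $w_{n,\pi}<w^*$ on $[-n,\infty)\setminus\bigcup_jI_j$. The continuous function $v\mapsto\max_{I_j}w_{n,\pi}-w^*$ is positive when $v_j=\tau$ and negative when $v_j=-\tau$. By the Poincaré–Miranda theorem, these three functions have a common zero. The corresponding $G_{n,\pi}$ has global maximizers $\pm x_1,\pm x_2,\pm x_3$, with $x_1,x_2,x_3$ positive and distinct.

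**Part 6: conclusion.** For a probability vector $p=(p_1,p_2,p_3)$, let
$$
\rho_p=\tfrac12\sum_jp_j(\delta_{x_j}+\delta_{-x_j}).
$$
For every input with $t_i=0$, the mean $m_i$ in Part 1 is zero, because $U'_{\ell_i}$ is odd. The two remaining inputs have means $\pm m(p)$, where $m(p)=\int U'(x-n)\,\rho_p(dx)$. This is an affine function on a two-dimensional simplex, so it is constant on a nondegenerate segment. All $\rho_p$ on that segment are decoder barycenters of the same inputs.

For $d\ge2$, replace each input $\mu_i$ by $\mu_i\otimes\nu$, where $\nu$ is either $\delta_0$ or the standard Gaussian on $\mathbb R^{d-1}$. Let $\rho'$ minimize $\mathsf{SBB}(\cdot,\nu)$. By Lemma A.2(iii), $\rho_p\otimes\rho'$ is a decoder barycenter for every $p$ on the segment. ∎

### B.5 Proofs of Theorems 6.1 and 6.2

**A quadratic lower bound.** We use quadratic potentials, as in the Gaussian example of Hasenbichler et al. (2026, Example 3.4). For $P\succ0$, let $f(z)=\frac\theta2z^\top(I-P)z$ and $B=(P+bI)/(1+b)$. Completing squares gives
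$$
\mathcal T_f(y)=B^{-1}y,\qquad\kappa_f=\mathcal N(0,BP^{-1}),\qquad\Lambda(f)=\tfrac12\log\det(BP^{-1}),\qquad(\mathcal T_f)_\#\kappa_f=\mathcal N(0,C_P).
$$
Since $(1-\theta)I+\theta P=A_P^{-1}$, we also have
$$
\tfrac12|x-m|^2-f(m)\ge\tfrac12x^\top(I-A_P)x,
$$
with equality exactly at $m=A_Px$. Apply (A.4) to $\eta^\circ$, and use (3) and $\int f\,d\eta=\int f\,d\eta^\circ+f(\bar\eta)$. This gives
$$
\mathcal C(x,\eta)\ge\int f\,d\eta+\tfrac12x^\top(I-A_P)x+k(P), \tag{B.9}
$$
where $k(P)=\frac12\log\det\big(P(P+bI)^{-1}\big)+\frac d2\log(1+b)$. Equality holds if and only if $\eta=\mathcal N(A_Px,C_P)$.

More generally, let $P$ be positive definite on a subspace $F$. Take the determinant on $F$, and extend $P,A_P,C_P$ by zero on $F^\perp$. On $F^\perp$ we have $R(\delta_0)=\frac12\dim(F^\perp)\log(1+b)$. By Lemma A.1(iii), inequality (B.9) and its equality case therefore hold for all $x\in\mathbb R^d$ and all $\eta$ concentrated on $F$.

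Let $\mu,\nu$ be centered with covariances $S,\Sigma$, and let $\nu$ be concentrated on $F$. Integrating (B.9) along an optimal kernel yields
$$
\mathsf{SBB}(\mu,\nu)\ge\Psi(P;S,\Sigma):=\tfrac\theta2\mathrm{Tr}\big((I-P)\Sigma\big)+\tfrac12\mathrm{Tr}\big((I-A_P)S\big)+k(P). \tag{B.10}
$$
Equality holds if and only if $\nu=((A_P)_\#\mu)*\mathcal N(0,C_P)$. In that case $x\mapsto\mathcal N(A_Px,C_P)$ is an optimal kernel.

**Proof of Theorem 6.1.** Take $F=\operatorname{range}\Sigma$. If $F=\{0\}$, then (B.10) is always an equality, with $A=C=0$. Otherwise, $\Psi$ tends to $-\infty$ when an eigenvalue of $P$ on $F$ tends to $0$ or to $\infty$. It therefore has a maximizer $P$, at which
$$
0=\nabla_P\Psi=\tfrac\theta2\big(A_PSA_P+C_P-\Sigma\big).
$$
Hence (B.10) is an equality for $(\mu^G,\nu^G)$. Its right side is the same for $(\mu,\nu)$. This proves the theorem with $A=A_P$ and $C=C_P$. Note that $\operatorname{range}A=\operatorname{range}\Sigma$. ∎

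**Proof of Theorem 6.2.** By Lemma A.2(iii), every barycenter has mean $\sum_i(a_i+c_i)m_i$, and we may assume that all laws are centered. Theorem 6.1 gives $\mathcal B(\rho^G)\le\mathcal B(\rho)$. A unique barycenter is therefore Gaussian.

*(i)* The first claim follows from Theorem 4.1. For the encoder, maximize
$$
\sum_i\lambda_i\Big[\tfrac12\mathrm{Tr}\big((I-A_{P_i})\Sigma_i\big)+k(P_i)\Big]
$$
over the bounded set $\{P_i\succ0,\ \sum_i\lambda_iP_i=I\}$. The objective tends to $-\infty$ at the relative boundary, so a maximizer exists. The Lagrange condition says that $A_{P_i}\Sigma_iA_{P_i}+C_{P_i}$ does not depend on $i$, which is (4).

Conversely, take any solution of (4). By (B.10) with $F=\mathbb R^d$,
$$
\mathcal B(\rho)\ge\sum_i\lambda_i\Psi(P_i;\Sigma_i,\operatorname{Cov}\rho).
$$
The right side does not depend on $\rho$, because $\sum_i\lambda_iP_i=I$. Equality holds at $\rho=\mathcal N(0,S)$, so this is the barycenter.

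*(ii)* Let $\rho_0,\rho_1$ be decoder barycenters. Their midpoint $\rho$ is one too. Let $P_i$ be the maximizer from the previous proof for the pair $(\operatorname{Cov}\rho,\Sigma_i)$, with associated matrices $A_i,C_i$. Since $\Psi$ is affine in $S$,
$$
\mathcal B(\rho)\le\mathcal B(\rho^G)=\tfrac12\sum_{j=0}^1\sum_i\lambda_i\Psi(P_i;\operatorname{Cov}\rho_j,\Sigma_i)\le\tfrac12\big(\mathcal B(\rho_0)+\mathcal B(\rho_1)\big)=\mathcal B(\rho).
$$
So (B.10) is an equality for every pair $(\rho_j,\mu_i)$. That is, $\mu_i=((A_i)_\#\rho_j)*\mathcal N(0,C_i)$. Dividing characteristic functions gives
$$
(A_i)_\#\rho_0=(A_i)_\#\rho_1\qquad\text{for all }i. \tag{B.11}
$$

Let $X\sim\rho$ and $X'=\sum_i\lambda_iA_iX$. Keep the optimal kernels $\mathcal N(A_iX,C_i)$ and move the starting point from $X$ to $X'$. Lemma A.2(i) and (3) give
$$
\mathcal B(\mathrm{Law}\,X')\le\mathcal B(\rho)-\tfrac12\mathbb E|X-X'|^2.
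$$
Hence $\sum_i\lambda_iA_ix=x$ on the linear span $E$ of $\operatorname{supp}\rho$.

By (B.11), it suffices to show that some $A_i$ is injective on $E$. This is clear if some $\Sigma_i\succ0$, or if $E=\{0\}$. Otherwise let $n=\dim E\ge1$, and suppose that no $A_i$ is injective on $E$. The compression of each $A_i$ to $E$ then has a zero eigenvalue, and all its eigenvalues are less than $1+b$. The weighted average of these compressions is the identity. This is impossible for $n=1$. For $n\ge2$, taking traces gives $n<(n-1)(1+b)$, that is, $b(n-1)>1$. This contradicts $b(d-1)\le1$.

*(iii)* Let $\Pi_i$ be the orthogonal projection onto $F_i=\{x_i=0\}$. Since $\frac d{d-1}<1+b$, there is $p>0$ with $\frac{1+b}{1+bp}=\frac d{d-1}$. Set $P_i=p\Pi_i$, $\lambda_i=1/d$ and
$$
\Sigma_i=\Big[\Big(\frac d{d-1}\Big)^2+\frac{1+b}{p(p+b)}\Big]\Pi_i.
$$
Then $\sum_i\lambda_iA_{P_i}=I$. The lower bound $\sum_i\lambda_i\Psi(P_i;\operatorname{Cov}\rho,\Sigma_i)$ for $\mathcal B(\rho)$ therefore does not depend on $\rho$. By the equality case of (B.10), it is attained whenever the projection of $\rho$ onto each $F_i$ is standard Gaussian. This holds for all the laws
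$$
\rho_t(dx)=\Big(1+t\prod_{j=1}^d\operatorname{sgn}x_j\Big)\gamma(dx),\qquad|t|\le1,
$$
because integrating out any one coordinate removes the product term. These laws are distinct, and they are non-Gaussian for $t\ne0$. ∎
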